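\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\mk}{\mu^{(k)}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Donaldson's algorithm on random point clouds]{Donaldson's algorithm on random point clouds, the K\"ahler-Ricci flow and sharp sampling thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Donaldson's algorithm, the complex counterpart of the Sinkhorn algorithm, approximates Calabi-Yau metrics using the $d_k$ independent sections of the $k$th power of an ample line bundle. In practice its integrals are replaced by sums over $N_k$ random points. We determine how large $N_k$ has to be. In complex dimension $n\geq2$ the output converges to the Calabi-Yau metric in $C^r$ if and only if $N_k/(k^{n+r}\log k)\to\infty$, with matching upper and lower bounds on the sampling error. The threshold for uniform convergence is thus $d_k\log d_k$, far below the $d_k^2$ points commonly used. The whole iteration follows the K\"ahler-Ricci flow with the same accuracy, uniformly in time. Weak convergence already holds when $N_k\geq(1+\delta)d_k$, and we find the exact ratio $N_k/d_k$ above which the potentials follow the flow.
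\end{abstract}
\maketitle

\section{Introduction}

Berman \cite{Be2} showed that the Sinkhorn algorithm, run on finer and finer point clouds, converges to a parabolic Monge-Amp\`ere equation. His model was Donaldson's iteration \cite{Do}, a standard method for computing Calabi-Yau metrics in geometry and string theory \cite{DKLR,BBDO,AHO}. The theorems which say that Donaldson's method approximates the Calabi-Yau metric assume that all integrals are evaluated exactly. Implementations use a finite, usually random, cloud of points which depends on the degree $k$. As pointed out in the introduction of \cite{Be2}, this discrete problem appears not to have been analyzed rigorously.

The aim of this paper is to carry out such an analysis and to find the number of points that is necessary and sufficient for convergence.

\subsection{Background and setup}

\subsubsection{The Calabi-Yau equation and the K\"ahler-Ricci flow}
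Let $X$ be a compact connected complex manifold of dimension $n$, let $L$ be an ample line bundle on $X$, and let $\mu$ be a smooth volume form of total mass one. Fix a Hermitian metric $|\cdot|$ on $L$ with positive curvature form $\omega\in c_1(L)$. With $dd^c:=\frac{i}{2\pi}\partial\bar\partial$, denote by $\mathcal H$ the space of smooth functions $u$ such that $\omega_u:=\omega+dd^cu>0$, and set $MA(u):=\omega_u^n/\int_X\omega^n$. By Yau's theorem \cite{Y} the equation $MA(u)=\mu$ has a solution $u_\infty\in\mathcal H$, unique up to a constant. We call $\omega_\infty:=\omega_{u_\infty}$ the \emph{Calabi-Yau metric}. It is Ricci flat when $\mu$ comes from a holomorphic volume form.

Given $u_0\in\mathcal H$, the (twisted) \emph{K\"ahler-Ricci flow}
\begin{equation}\label{eq:flow}
\frac{\partial u_t}{\partial t}=\log\frac{MA(u_t)}{\mu},\qquad \omega_t:=\omega_{u_t},
\end{equation}
exists for all $t\geq0$ and converges exponentially in $C^\infty$ to such a solution $u_\infty$ \cite{Cao,Be1}.

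\subsubsection{Donaldson's iteration on a random cloud}
Let $d_k\asymp k^n$ be the dimension of $H^0(X,kL)$. For each $k$ draw $N_k$ independent points $x_i$ with law $\mu$ and put
\[
\mk:=\frac1{N_k}\sum_{i=1}^{N_k}\delta_{x_i}.
\]
We assume throughout that $d_k<N_k\leq k^p$ for a fixed integer $p$. \emph{Donaldson's iteration} is defined by $u_0^{(k)}=u_0$ and $u^{(k)}_{m+1}=S(u^{(k)}_m)$, where
\begin{equation}\label{eq:S}
S(u)(x):=\frac1k\log\sup_{0\neq s\in H^0(X,kL)}\frac{|s(x)|^2}{d_k\int_X|s|^2e^{-ku}\mk}.
\end{equation}
The same cloud is used at every step. A step consists of forming and inverting a $d_k\times d_k$ Gram matrix. For torus invariant data on a toric manifold this matrix is diagonal and one recovers the Sinkhorn iteration.

Almost surely any $d_k$ of the points impose independent conditions on $H^0(X,kL)$. Hence, by \cite[Propositions 3 and 4]{Do}, the operator $S$ has a fixed point $u^{(k)}$, unique modulo constants, and $u_m^{(k)}\to u^{(k)}$ modulo constants as $m\to\infty$. We denote the K\"ahler forms of $u_m^{(k)}$ and $u^{(k)}$ by $\omega_m^{(k)}$ and $\omega^{(k)}$. The latter is the \emph{balanced metric} of the cloud.

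\subsection{Main results}
An event is said to hold \emph{with high probability} if its probability tends to one as $k\to\infty$. Set
\[
\eta_k:=\Big(\frac{d_k\log d_k}{N_k}\Big)^{1/2}.
\]

\begin{thm}[Static case]\label{thm:static}
Let $n\geq2$ and let $r\geq0$ be an integer. Then $\|\omega^{(k)}-\omega_\infty\|_{C^r}\to0$ in probability if and only if
\[
\frac{N_k}{k^{n+r}\log k}\to\infty .
\]
More precisely, there is a constant $C$ such that, if $\eta_k\to0$, then with high probability
\begin{equation}\label{eq:twosided}
C^{-1}k^{r/2}\eta_k-Ck^{-1}\leq\|\omega^{(k)}-\omega_\infty\|_{C^r}\leq Ck^{r/2}\eta_k+Ck^{-1}.
\end{equation}
\end{thm}

The term $k^{-1}$ accounts for the quantization error, which is there also when the integrals are exact. The upper bound is the limit $m\to\infty$ of an estimate along the entire iteration.

\begin{thm}[Dynamic case]\label{thm:dynamic}
Let $n\geq2$, $u_0\in\mathcal H$, $r\geq 0$ and $\delta>0$. There is a constant $C$ such that, if $\eta_k\to0$, then with high probability
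\[
\sup_{m\geq0}\|\omega^{(k)}_m-\omega_{m/k}\|_{C^r}\leq C(k^{r/2}\eta_k+k^{-1}),\qquad
\sup_{m\geq0}\,\osc_X\,(u^{(k)}_m-u_{m/k})\leq Ck^{-1+\delta}.
\]
\end{thm}

Since the flow converges exponentially, this bounds the number of steps needed.

\begin{cor}[Constructive approximation of $\omega_\infty$]\label{cor:constr}
In the setting of Theorem \ref{thm:dynamic} there is a constant $A$ such that, with high probability,
\[
\|\omega_m^{(k)}-\omega_\infty\|_{C^r}\leq C(k^{r/2}\eta_k+k^{-1})\quad\text{for all }m\geq Ak\log k.
\]
Given the values of a basis of $H^0(X,kL)$ on the cloud, this accuracy is thus reached in $O(N_kd_k^2\,k\log k)$ arithmetic operations.
\end{cor}

Our last result concerns clouds with a bounded number of points per section. The error made in a single step is then of the same order as the step itself. Nevertheless the iteration has the same limit, as long as the density $N_k\mu$ of the points exceeds the \emph{Nyquist density} $d_k\,MA(u_0)$.

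\begin{thm}[The Nyquist rate]\label{thm:nyquist}
Let $n\geq1$ and $\alpha:=\liminf N_k/d_k\in[1,\infty]$.
\begin{enumerate}
\item If $\alpha>1$, then $\omega^{(k)}\to\omega_\infty$ as currents, in probability.
\item If $\alpha>\sup_XMA(u_0)/\mu$, then for every $T>0$
\[
\max_{m\leq Tk}\ \sup_X|u_m^{(k)}-u_{m/k}|\to0\quad\text{in probability.}
\]
If $\alpha<\sup_XMA(u_0)/\mu$, then this convergence fails for every $T>0$.
\end{enumerate}
\end{thm}

The constant $1$ in the first point cannot be lowered. For $N_k<d_k$ the operator $S$ is not defined, and for $N_k=d_k$ it fixes every function on the cloud.

\subsection{Relation to previous results}

\subsubsection{Exact integration and the Sinkhorn algorithm}
When $\mk=\mu$, the convergence of balanced metrics is due to Wang \cite{W} and Keller \cite{Ke}; see \cite{BBGZ} for singular measures. The convergence of the iteration to the K\"ahler-Ricci flow was proved by Berman \cite{Be1} for potentials and by Takahashi \cite{Ta} in $C^\infty$. For the Sinkhorn algorithm see \cite{Be2,DKPS}.

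The method of \cite{Be1,Be2} is to add up the errors made in the individual steps, using that the iteration contracts the sup-norm. Here it would give an error $O(\eta_k)$ in the potential after $k$ steps. Two derivatives cost a factor $k$, so this controls the metric only when $k\eta_k\to0$. At the Nyquist rate it gives no information.

\subsubsection{Numerical Calabi-Yau metrics}
Since a balanced metric has $d_k^2$ parameters, it has been argued that convergence requires $N_k\gg d_k^2$, and the rule $N_k=10d_k^2+50000$ is in use; see \cite{BBDO} and \cite[Section 2.1]{AHO}. Theorem \ref{thm:static} shows that, for large $k$, this is far more than uniform convergence requires. It also shows that the rule is insufficient for convergence in $C^r$ when $r\geq n$.

\subsubsection{Tyler's estimator and sampling}
It is well known that a single empirical Gram matrix is accurate once $N_k\gg d_k\log d_k$ \cite{Ru,CDL}. The nonlinear fixed point equation is known in statistics as Tyler's estimator \cite{Ty}. For elliptical distributions its sample complexity was determined in \cite{FM,LR}, using expansion estimates which are uniform in the dimension. In our situation the spectral gap is of order $1/k$ \cite{IKPS}. For deterministic clouds, necessary density conditions for sampling and interpolation are given in \cite{LO}. Proposition \ref{prop:sampling}(a) below is a Bernstein-Markov property in the sense of \cite{BBW}.

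\subsubsection{The method}
We treat the iteration as a problem in homogenization. Its linearization is the Berezin transform of the weighted cloud. This operator is symmetric, and it also reproduces local holomorphic coordinates up to exponentially small errors. It is therefore in divergence and non-divergence form at once, like the linearized Monge-Amp\`ere operator of \cite{CG}. This prevents the errors of the individual steps from accumulating, as we show by a multiscale argument in the spirit of Avellaneda and Lin \cite{AL}.

At the Nyquist rate no perturbation argument is available. There we use random subsets of the cloud to prove a discrete analog of the Bedford-Taylor comparison principle \cite{BT}. We then apply Evans' perturbed test function method \cite{Ev}.

\subsection{Organization}
Section \ref{sec:setup} fixes notation and recalls the known results that we use. Section \ref{sec:kernel} treats Bergman kernels of discrete measures. Theorems \ref{thm:dynamic}, \ref{thm:static} and \ref{thm:nyquist} are proved in Sections \ref{sec:dynamic}, \ref{sec:static} and \ref{sec:nyquist}, respectively. Two elementary probabilistic lemmas are proved in the Appendix.

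\section{General setup and preliminaries}\label{sec:setup}

We write $d=d_k$ and $N=N_k$, assume that $k$ is large, and denote the sup-norm by $\|\cdot\|$. The positive constants $C,c$ do not depend on $k$, on time or on the cloud. Note that $S$ is increasing and commutes with the addition of constants. Hence it does not increase distances in the sup-norm.

In Sections \ref{sec:setup}--\ref{sec:static} and in the Appendix we use the metric $k\omega$. Thus
\[
|x-y|:=k^{1/2}\dist_\omega(x,y),\qquad D:=k^{-1/2}\nabla,\qquad \Gamma_{x,R}(y):=k^nR^{-2n}e^{-|x-y|/R},
\]
and balls refer to $|x-y|$. Fix $\beta\in\,]0,1[$ and set
\[
\osc_rh:=\sup_{|x-y|\leq r}|h(x)-h(y)|,\qquad [h]:=\sup_{r>0}r^{-\beta}\osc_rh,\qquad [h]_*:=\sup_{r=1,2,\dots}r^{-\beta}\osc_rh .
\]
We always have $|h(x)-h(y)|\leq(1+|x-y|)\osc_1h$.

For $\psi\in\mathcal H$ let $\Delta_\psi h:=n\,dd^ch\wedge\omega_\psi^{n-1}/\omega_\psi^n$. \emph{Adapted coordinates} at $x$ are $\zeta=k^{1/2}z$, where $z$ is a holomorphic chart of fixed size, centered at $x$, such that $\omega_\psi=dd^c|z|^2$ at $x$. Then $k^{-1}\Delta_\psi=\sum\partial_{\zeta_j}\partial_{\bar\zeta_j}$ at $x$.

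\subsection{Bergman kernels and the Berezin transform}
Write $|s|_\psi^2:=|s|^2e^{-k\psi}$. Given a measure $\sigma$, let $K_\sigma$ be the reproducing kernel of $H^0(X,kL)$ for the squared norm $\int|s|^2_\psi\,\sigma$. Taking pointwise norms with respect to $\psi$, put
\[
\rho_\sigma(x):=\frac{|K_\sigma(x,x)|}{d},\qquad B_\sigma h(x):=\frac{1}{|K_\sigma(x,x)|}\int h(y)|K_\sigma(x,y)|^2\sigma(y).
\]
When needed we write $\rho_{\psi,\sigma}$ and $B_{\psi,\sigma}$. The \emph{Berezin transform} $B_\sigma$ is a Markov operator, symmetric with respect to the probability measure $\rho_\sigma\sigma$. It depends only on the product $e^{-k\psi}\sigma$. By definition,
\begin{equation}\label{eq:Srho}
S(\psi+f/k)=\psi+k^{-1}\log\rho_{\psi,e^{-f}\mk}.
\end{equation}
For a path of measures $\sigma_s$, differentiating the inverse Gram matrix gives
\begin{equation}\label{eq:var0}
\partial_s|K_{\sigma_s}(x,x)|=-\int|K_{\sigma_s}(x,y)|^2\dot\sigma_s(y).
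\end{equation}
Consequently
\begin{align}
\log\rho_{e^{-f}\sigma}-\log\rho_\sigma&=\int_0^1B_{e^{-sf}\sigma}f\,ds,\label{eq:var1}\\
\partial_s\int\chi\rho_{\sigma_s}\sigma_s&=\int(\chi-B_{\sigma_s}\chi)\rho_{\sigma_s}\dot\sigma_s.\label{eq:var2}
\end{align}

For a smooth volume form $\mu$ of mass one we use the following standard facts; see \cite[Chapter 4]{MM1} and \cite{MM2}. They hold uniformly when $\omega_\psi$ ranges over a $C^\infty$-compact set of K\"ahler forms, as it always will.
\begin{itemize}
\item[(B1)] $\rho_\mu$ has a complete asymptotic expansion in $C^\infty$ in powers of $k^{-1}$. The leading term is $MA(\psi)/\mu$, and all coefficients are smooth functions of finite jets of $\omega_\psi$ and $\mu$.
\item[(B2)] $|K_\mu(x,y)|\leq Ck^ne^{-c_0|x-y|}$ for some $c_0>0$.
\item[(B3)] If $\zeta$ denotes the adapted coordinates of $y$ at $x$, then $|K_\mu(x,y)|^2/|K_\mu(x,x)|^2\to e^{-|\zeta|^2}$ locally uniformly. In particular, the measure representing $h\mapsto B_\mu h(x)$ converges to the Gaussian with density $\pi^{-n}e^{-|\zeta|^2}$.
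\end{itemize}
We also use the Cauchy estimates. If $s,s'$ are holomorphic, then $|D^a\langle s,s'\rangle_\psi|(x)$ is at most $C_a$ times the product of the suprema of $|s|_\psi$ and $|s'|_\psi$ over the unit ball at $x$.

\subsection{The linearized flow}
Let $P_{m,j}$ be the solution operator of $\partial_th=\Delta_{u_t}h$ from time $j/k$ to time $m/k$, where $j<m$ are real, and put $R^2:=m-j$. The equation is uniformly parabolic, and all derivatives of its coefficients are bounded on $X\times[0,\infty[$. By the Gaussian estimates for fundamental solutions \cite[Chapter 9]{Fr}, the kernel $q(x,y)$ of $P_{m,j}$ with respect to $\mu$ satisfies
\begin{equation}\label{eq:gauss}
|D_x^aD_y^{a'}\partial_j^bq|\leq C_{a,a',b,T}\,R^{-a-a'-2b}\,\Gamma_{x,R}(y)\quad\text{if }R^2\leq Tk.
\end{equation}
By the Harnack inequality, oscillations of solutions decay exponentially in $t$. Together these facts give, for all $R\geq1$ and $a\geq1$,
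\begin{equation}\label{eq:P}
\|P_{m,j}h-h\|\leq CR^\beta[h],\qquad\|D^aP_{m,j}h\|\leq C_aR^{\beta-a}[h],\qquad[P_{m,j}h]\leq C[h].
\end{equation}
In adapted coordinates the kernel of $P_{j+1,j}$ converges to the Gaussian in (B3).

\begin{lem}\label{lem:approx}
There is a curve $\psi(t)=u_t+\sum_{j=1}^{p+1}k^{-j}v_j(t)$ with $\psi(0)=u_0$ such that $\psi_m:=\psi(m/k)$ satisfies
\begin{equation}\label{eq:approx}
k(\psi_{m+1}-\psi_m)=\log\rho_{\psi_m,\mu}+O(k^{-p-2})
\end{equation}
in $C^\infty$, uniformly in $m$. The functions $v_j$ do not depend on $k$, and their space-time derivatives of positive order are bounded on $X\times[0,\infty[$.
\end{lem}

\begin{proof}
Expand both sides of \eqref{eq:approx} in powers of $k^{-1}$, using (B1). The leading order is \eqref{eq:flow}. The order $k^{-j}$ is an equation $\partial_tv_j=\Delta_{u_t}v_j+F_j$, where $F_j$ is a smooth function of derivatives of positive order of $u,v_1,\dots,v_{j-1}$. We solve it with $v_j(0)=0$. By induction $F_j$ is bounded together with all its derivatives. Duhamel's formula and the decay of oscillations bound $\osc_Xv_j(t)$, and Schauder estimates then bound the derivatives.
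\end{proof}

\subsection{A multiscale density property}
The following is a multiscale version of the local density property of \cite{Be2}.

\begin{defn}\label{def:dense}
A probability measure $\lambda$ on $X$ is \emph{$\eta$-dense} (at level $k$) if
\[
k^nR^{-2n}\Big|\int h\,(\lambda-\mu)\Big|\leq\eta R^{-2}
\]
whenever $1\leq R\leq k^{1/2}$ and $h$ is supported in a ball of radius $R$, with $|D^ah|\leq R^{-a}$ for $0\leq a\leq2n+1$.
\end{defn}

Suppose that $\lambda$ is $\eta$-dense, $\eta\leq1$ and $1\leq R^2\leq Tk$. Unit balls have $\lambda$-measure at most $Ck^{-n}$, so every moment of $|x-y|/R$ with respect to $\Gamma_{x,R}\lambda$ is bounded. Partitions of unity at the scales $R$ and $1$ give
\begin{align}
|D^ah|\leq R^{-a}\Gamma_{x,R}\quad(0\leq a\leq2n+1)&\implies\Big|\int h\,(\lambda-\mu)\Big|\leq C_T\eta R^{-2},\label{eq:D1}\\
|D^ah|\leq\Gamma_{x,R}\quad(0\leq a\leq2n+1)&\implies\Big|\int h\,(\lambda-\mu)\Big|\leq C\eta.\label{eq:D2}
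\end{align}

The next lemma, proved in the Appendix, is the only place where $n\geq2$ is used.

\begin{lem}\label{lem:dense}
If $n\geq2$ and $\eta_k\leq1$, then $\mk$ is $C\eta_k$-dense with high probability.
\end{lem}

\section{Bergman kernels of dense measures}\label{sec:kernel}

We call $\sigma$ \emph{$\epsilon$-admissible} if $\sigma=e^{-f}\lambda$, where $\lambda$ is $\epsilon$-dense and $f$ is continuous with $\osc_1f\leq\epsilon$. The total oscillation of $f$ may be as large as $C\epsilon k^{1/2}$. We assume that $\epsilon$ is sufficiently small and that $\epsilon\geq k^{-p}$.

\begin{lem}\label{lem:kernel}
If $\sigma=e^{-f}\lambda$ is $\epsilon$-admissible, then
\begin{equation}\label{eq:K}
|e^{-f(x)}K_\sigma(x,y)-K_\mu(x,y)|\leq C\epsilon k^ne^{-c|x-y|}.
\end{equation}
As a consequence,
\begin{equation}\label{eq:rho}
\|\log(\rho_\sigma/\rho_\mu)-f\|\leq C\epsilon,\qquad\|D^a\log(\rho_\sigma/\rho_\mu)\|\leq C_a\epsilon\quad(a\geq1).
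\end{equation}
Moreover, $B_\sigma h(x)=\int h\,b_\sigma(x,\cdot)\lambda$, where
\begin{equation}\label{eq:b}
|b_\sigma-b_\mu|\leq C\epsilon k^ne^{-c|x-y|},\qquad|D_x^ab_\sigma|\leq C_ak^ne^{-c|x-y|}\quad(a\geq0).
\end{equation}
In particular, $[B_\sigma h]\leq C[h]_*$.
\end{lem}

\begin{proof}
A section $s$ vanishing $\lambda$-almost everywhere satisfies $s(x)=\int K_\mu(x,\cdot)s\,(\mu-\lambda)$. By (B2), the Cauchy estimates and \eqref{eq:D2} this forces $s=0$. Thus $K_\sigma$ is defined.

Fix $y$ and a unit vector in the fiber over $y$, and put $s:=K_\sigma(\cdot,y)$. The two reproducing properties read $K_\mu(x,y)=\int K_\mu(x,\cdot)s\,\sigma$ and $s(x)=\int K_\mu(x,\cdot)s\,\mu$. Hence
\[
K_\mu(x,y)-e^{-f(x)}s(x)=\int K_\mu(x,\cdot)s\,(e^{-f}-e^{-f(x)})\lambda+e^{-f(x)}\int K_\mu(x,\cdot)s\,(\lambda-\mu).
\]
Let $M:=\sup_z e^{-f(z)}|s(z)|_\psi e^{c_0|z-y|/4}$. Since $|f(z)-f(x)|\leq\epsilon(1+|x-z|)$, (B2) bounds the first term by $C\epsilon Me^{-c_0|x-y|/4}$. The Cauchy estimates and \eqref{eq:D2} give the same bound for the second term. Thus $M\leq Ck^n+C\epsilon M$. It follows that $M\leq Ck^n$, which proves \eqref{eq:K}.

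Restricting to the diagonal gives the first bound in \eqref{eq:rho}. The second follows from the Cauchy estimates applied to $e^{-f(x_0)}K_\sigma-K_\mu$ near $(x_0,x_0)$. The bounds \eqref{eq:b} follow in the same way, since $b_\sigma=e^{-f(y)}|K_\sigma(x,y)|^2/|K_\sigma(x,x)|$. They imply $\|B_\sigma h-h\|+\|DB_\sigma h\|\leq C\osc_1h$, which gives the last assertion.
\end{proof}

On a function varying at scale $R$, a general perturbation of size $\epsilon$ of a Markov kernel produces a drift of size $\epsilon R^{-1}$. The next lemma says that $B_\sigma$ has no such drift.

\begin{lem}\label{lem:berezin}
Let $\sigma$ be $\epsilon$-admissible and $1\leq R^2\leq Tk$. Let $W$ be either a positive constant or, if $R$ exceeds a fixed large number, a multiple of $\Gamma_{x_1,R}$ for some $x_1$. Suppose that $|D^a\chi|\leq R^{-a}W$ for $1\leq a\leq2n+3$. Then, with constants depending on $T$,
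\begin{enumerate}
\item[(i)] $|D^a(B_\sigma\chi-\chi)|\leq CR^{-2}W$ for $0\leq a\leq2n+1$,
\item[(ii)] $|B_\sigma\chi-B_\mu\chi|\leq C\epsilon R^{-2}W$,
\item[(iii)] $|B_\mu\chi-\chi-k^{-1}\Delta_\psi\chi|\leq(o(1)+CR^{-1})R^{-2}W$ as $k\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Take adapted coordinates $\zeta$ at a point $x_0$. Let $\vartheta$ be a cut-off function in the chart, independent of $k$ and equal to one near $x_0$.

\emph{Step 1: $B_\sigma(\vartheta\zeta_j)=\zeta_j+O(e^{-c\sqrt k})$ on the unit ball at $x_0$, together with any fixed number of derivatives.}

Let $x$ be in this ball and $s:=K_\sigma(\cdot,x)$. The form $\bar\partial(\vartheta\zeta_js)$ is supported at distance at least $c\sqrt k$ from $x$. By \eqref{eq:K} it is $O(e^{f(x)-c\sqrt k})$. H\"ormander's $L^2$-estimate and interior estimates for $\bar\partial$, which lose only powers of $k$, yield a holomorphic section $s'$ with
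\[
\sup_X|s'-\vartheta\zeta_js|_\psi\leq Ce^{f(x)-c\sqrt k}.
\]
Insert this in the identity $\int\langle s',s\rangle_\psi\sigma=s'(x)$ and divide by $|K_\sigma(x,x)|\asymp k^ne^{f(x)}$. Since $\osc_Xf\leq C\epsilon\sqrt k$, this gives the pointwise estimate. All derivatives of $B_\sigma(\vartheta\zeta_j)$ are bounded on the ball, by \eqref{eq:b}. The estimate for the derivatives therefore follows by interpolation.

\emph{Step 2: Conclusion.}

Subtract from $\chi$ the constant $\chi(x_0)$ and $\vartheta$ times its linear Taylor term at $x_0$. By Step 1 and its complex conjugate, the subtracted part contributes negligibly to (i)--(iii) at $x_0$. Since $k^{-1/2}\leq T^{1/2}R^{-1}$, the remainder $\tilde\chi$ satisfies
\[
|D^a\tilde\chi(y)|\leq CR^{-2}W(x_0)(1+|y-x_0|)^2e^{c'|y-x_0|},\qquad0\leq a\leq2n+1,
\]
where $c'$ is less than half the exponent in \eqref{eq:b}. Now (i) at $x_0$ follows from \eqref{eq:b}. For (ii) write
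\[
(B_\sigma-B_\mu)\tilde\chi=\int\tilde\chi\,(b_\sigma-b_\mu)\lambda+\int\tilde\chi\,b_\mu\,(\lambda-\mu)
\]
and use \eqref{eq:b} and \eqref{eq:D2}. For (iii) expand $\tilde\chi$ to second order. The Taylor remainder contributes $O(R^{-3}W(x_0))$. By (B2) and (B3) the second moments converge to those of the Gaussian.
\end{proof}

\section{Convergence of the iteration towards the K\"ahler-Ricci flow}\label{sec:dynamic}

This section is deterministic, and $\mk$ may be any $\eta$-dense probability measure. With $\psi_m$ as in Lemma \ref{lem:approx}, set
\[
f_m:=k(u_m^{(k)}-\psi_m),\qquad g_m:=f_{m+1}-f_m,\qquad\sigma_m:=e^{-f_m}\mk,\qquad\rho_{m,\sigma}:=\rho_{\psi_m,\sigma}.
\]
Then $f_0=0$. By \eqref{eq:Srho}, \eqref{eq:approx} and \eqref{eq:var1},
\begin{align}
f_{m+1}&=\log(\rho_{m,\sigma_m}/\rho_{m,\mu})+O(k^{-p-2})\label{eq:rec1}\\
&=\A'_mf_m+\log(\rho_{m,\mk}/\rho_{m,\mu})+O(k^{-p-2}),\label{eq:rec2}
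\end{align}
where $\A'_m:=\int_0^1B_{\psi_m,e^{-sf_m}\mk}\,ds$ and the error terms are bounded in $C^\infty$.

\begin{prop}\label{prop:main}
There are positive constants $\eta_0$, $k_0$, $C$ and $C_a$ with the following property. If $k\geq k_0$ and $\mk$ is $\eta$-dense with $k^{-p}\leq\eta\leq\eta_0$, then for all $m\geq0$ and $a\geq1$
\[
[f_m]\leq C\eta,\qquad\|D^af_m\|\leq C_a\eta .
\]
Moreover, $\|g_m\|\leq C\eta k^{-1/4}$ when $m\geq k^{1/2}$.
\end{prop}

\subsection{Products of Berezin transforms}

\begin{lem}\label{lem:linear}
Let $\epsilon=\epsilon_k\to0$. Suppose that each operator $\A_l$ is an average of operators $B_{\psi,\sigma}$, where $\sigma$ is $\epsilon$-admissible and $\omega_\psi=\omega_{l/k}+O(k^{-1})$ in $C^\infty$. Put $h_i:=\A_{j+i-1}\cdots\A_jh$. Then, uniformly in $j$ and in $1\leq i\leq k$,
\begin{align}
\|h_i-P_{j+i,j}h\|&\leq o(1)\,i^{\beta/2}[h],\label{eq:lin1}\\
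[h_i]&\leq Ci^{-\beta/2}\|h\|.\label{eq:lin2}
\end{align}
\end{lem}

\begin{proof}
The operators $\A_l$ are Markov. By telescoping, the left side of \eqref{eq:lin1} is therefore at most $\sum_{0\leq l<i}E_l$, where
\[
E_l:=\|(\A_{j+l}-P_{j+l+1,j+l})P_{j+l,j}h\|.
\]
In adapted coordinates the measures representing $\A_{j+l}$ and $P_{j+l+1,j+l}$ converge weakly to the same Gaussian and have uniformly exponential tails. For $\A_{j+l}$ this follows from \eqref{eq:b}, \eqref{eq:D2} and (B3). Hence $E_l\leq o(1)[h]$, by \eqref{eq:P}.

For $l\geq1$ we may also apply Lemma \ref{lem:berezin}(ii) and (iii) to $\chi=P_{j+l,j}h$, with $R=l^{1/2}$ and $W=Cl^{\beta/2}[h]$. The heat equation and \eqref{eq:P} give $P_{j+l+1,j+l}\chi=\chi+k^{-1}\Delta_\psi\chi+O(R^{-4}W)$. Thus
\[
E_l\leq(o(1)+Cl^{-1/2})\,l^{\beta/2-1}[h].
\]
Use the first bound for $l\leq l_0$ and the second for $l>l_0$. Since $\sum l^{\beta/2-3/2}<\infty$ and $l_0$ is arbitrary, \eqref{eq:lin1} follows.

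To prove \eqref{eq:lin2}, let $A$ be a large integer, $r$ a positive integer and $R:=Ar$. Suppose first that $R^2+1\leq i/2$. Then \eqref{eq:lin1}, \eqref{eq:P} and the last assertion of Lemma \ref{lem:kernel} give
\[
\osc_rh_i\leq\big(o(1)R^\beta+CrR^{\beta-1}\big)[h_{i-R^2}]\leq\tfrac12r^\beta[h_{i-R^2-1}]_*,
\]
when first $A$ and then $k$ is taken large. Otherwise $r^2\geq i/(4A^2)$, and so $\osc_rh_i\leq2\|h\|\leq Cr^\beta i^{-\beta/2}\|h\|$. Hence
\[
i^{\beta/2}[h_i]_*\leq\max\Big\{C\|h\|,\ \max_{l<i}\,l^{\beta/2}[h_l]_*\Big\}.
\]
By induction the left side is at most $C\|h\|$. Finally, $[h_i]\leq C[h_{i-1}]_*$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}
Consider a sequence $k\to\infty$ and numbers $\eta\geq k^{-p}$ and $\epsilon$, depending on $k$, such that $\epsilon\to0$ and $\eta/\epsilon\to0$. We will show that, for large $k$, the bounds
\begin{equation}\label{eq:H}
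[f_m]_*\leq\epsilon,\qquad\|f_m-f_j\|\leq\epsilon(m-j)^{\beta/2}\qquad(0\leq j\leq m\leq M,\ \ m-j\leq k)
\end{equation}
hold for every $M$, and that $\|g_m\|\leq\epsilon k^{-1/4}$ for $m\geq k^{1/2}$.

This suffices. Indeed, the same bounds then hold with $\epsilon=C\eta$ for suitable $C,\eta_0,k_0$, since otherwise there would be, for each integer $i$, a counterexample with $k\geq i$, $\eta\leq i^{-2}$ and $\epsilon=i\eta$. The remaining assertions of the proposition follow from the estimate
\begin{equation}\label{eq:smooth}
\|g_m\|+\|D^af_{m+1}\|\leq C_a([f_m]_*+\eta),\qquad a\geq1,
\end{equation}
which holds by \eqref{eq:rec1} and \eqref{eq:rho} whenever $[f_m]_*$ is small.

We use induction on $M$. The case $M=0$ is trivial, so assume \eqref{eq:H}. By \eqref{eq:smooth} we then have $[f_m]+\|D^af_m\|\leq C_a\epsilon$ for $m\leq M$ and $a\geq1$. All estimates below are uniform in $M$.

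\medskip
\emph{Step 1: With $\tau_m:=\min\{m+1,k^{1/2}\}$ we have}
\begin{equation}\label{eq:g}
\|g_m\|\leq C\epsilon\,\tau_m^{\beta/2-1}\qquad(m<M).
\end{equation}

Put $w_l:=k(\psi_{l+1}-\psi_l)$, so that $k(u^{(k)}_{l+1}-u^{(k)}_l)=w_l+g_l$. Formula \eqref{eq:var1} gives
\[
w_{l+1}+g_{l+1}=\A_l(w_l+g_l),\qquad\A_l:=\int_0^1B_{\psi_l+sw_l/k,\ e^{-f_l-sg_l}\mk}\,ds.
\]
For $l<M$ the measures in this formula are $\epsilon$-admissible. In the same way \eqref{eq:approx} gives
\[
w_{l+1}=\int_0^1B_{\psi_l+sw_l/k,\ \mu}\,w_l\,ds+O(k^{-p-2}).
\]
The functions $w_l$ are bounded in $C^\infty$. Hence Lemma \ref{lem:berezin}(ii), with $R=k^{1/2}$, yields
\begin{equation}\label{eq:geq}
g_{l+1}=\A_lg_l+O(\epsilon/k).
\end{equation}

Let $\Lambda:=\max_{m<M}\tau_m^{1-\beta/2}\|g_m\|$, let $m$ attain the maximum, and fix a small $\theta>0$. If $\tau_m\leq4/\theta$, then $\Lambda\leq C_\theta\epsilon$ by \eqref{eq:H}. Otherwise put $l:=\lfloor\tau_m/2\rfloor$ and $i:=\lceil\theta l\rceil$. Apply Lemma \ref{lem:linear} to \eqref{eq:geq}, starting at time $m-l$. Together with \eqref{eq:P} it gives, for $m-i\leq m'\leq m$,
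\[
\|g_m-g_{m'}\|\leq C\theta^{\beta/2}\|g_{m-l}\|+C\epsilon l/k.
\]
The average of $g_{m'}$ over $m-i\leq m'<m$ equals $(f_m-f_{m-i})/i$. Therefore
\[
\|g_m\|\leq\epsilon i^{\beta/2-1}+C\theta^{\beta/2}\|g_{m-l}\|+C\epsilon l/k.
\]
Since $\tau_{m-l}\geq\tau_m/2$ and $l/k\leq1/\tau_m$, we obtain $\Lambda\leq C_\theta\epsilon+C\theta^{\beta/2}\Lambda$. For small $\theta$ this proves \eqref{eq:g}.

\medskip
\emph{Step 2: For each fixed $T$, if $j<m\leq M$ and $R^2:=m-j\leq Tk$, then}
\begin{equation}\label{eq:onescale}
\|f_m-P_{m,j}f_j\|\leq o(1)\,\epsilon R^\beta.
\end{equation}

Arguing along subsequences, we may assume that $R$ is either bounded or tends to infinity. By \eqref{eq:rec2} and \eqref{eq:rho} we have $f_{l+1}=\A'_lf_l+O(\eta)$. For bounded $R$ the claim thus follows from \eqref{eq:lin1}, because $\eta=o(\epsilon)$.

Suppose that $R\to\infty$. Fix $\theta\in\,]0,1[$ and $x\in X$, and put $m':=m+\theta^2R^2$. Until the last inequality of this step, error terms may depend on $\theta$ and $T$. For $j\leq l\leq m$ let $q_l$ be the kernel of $P_{m',l}$ at $x$, and set
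\[
\chi_l:=q_{l+1}/\rho_{l,\mu}\quad(l<m),\qquad\tilde f_l:=f_l-f_m(x).
\]
By \eqref{eq:gauss} and \eqref{eq:H},
\[
|D^aq_l|+|D^a\chi_l|\leq CR^{-a}\Gamma_{x,2R},\qquad|\tilde f_l(y)|\leq C\epsilon(R+|x-y|)^\beta.
\]
We compute the quantity
\[
Z_l:=\int\chi_l\,\rho_{l,\sigma_l}\sigma_l-\int\chi_l\,\rho_{l,\mu}\mu
\]
in two ways. First, \eqref{eq:rec1} says that $\rho_{l,\sigma_l}\sigma_l=e^{g_l+O(k^{-p-2})}\rho_{l,\mu}\mk$. Using \eqref{eq:D1} we get
\begin{equation}\label{eq:Z1}
Z_l=\int q_{l+1}g_l\,\mk+O(\|g_l\|^2+\eta R^{-2}).
\end{equation}

Second, apply \eqref{eq:var2} along the segment from $\mu$ to $\mk$, and then along the path $\sigma=e^{-sf_l}\mk$. On the segment the derivative is $\int(\chi_l-B_\sigma\chi_l)\rho_\sigma\,(\mk-\mu)$. It is $O(\eta R^{-2})$ by Lemma \ref{lem:berezin}(i), \eqref{eq:rho} and \eqref{eq:D2}. On the second path the derivative is
\[
\int(B_\sigma\chi_l-\chi_l)\,\tilde f_l\,\rho_\sigma\sigma .
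\]
Here $f_l$ has been replaced by $\tilde f_l$, which is allowed because $B_\sigma$ preserves $\rho_\sigma\sigma$. By \eqref{eq:rho} we have $\rho_\sigma\sigma=(1+O(\epsilon))\rho_{l,\mu}\mk$. Hence Lemma \ref{lem:berezin}(ii) and (iii) give
\begin{equation}\label{eq:Z2}
Z_l=\int k^{-1}\rho_{l,\mu}(\Delta_{\psi_l}\chi_l)\,\tilde f_l\,\mk+o(1)\,\epsilon R^{\beta-2}.
\end{equation}

Let $G:=MA(u_{l/k})/\mu$. The kernel $q_l$ solves the adjoint equation $\partial_lq_l=-k^{-1}G\Delta_{u_{l/k}}(q_l/G)$. By \eqref{eq:gauss}, (B1) and the inequality $k^{-1}\leq TR^{-2}$, this implies
\[
q_{l+1}-q_l=-k^{-1}\rho_{l,\mu}\Delta_{\psi_l}\chi_l+O(R^{-4}\Gamma_{x,2R}).
\]
Comparing \eqref{eq:Z1} with \eqref{eq:Z2} now gives
\[
\int q_{l+1}\tilde f_{l+1}\,\mk-\int q_l\tilde f_l\,\mk=o(1)\,\epsilon R^{\beta-2}+O(\|g_l\|^2).
\]
We sum over $j\leq l<m$. By Step 1, and since $\beta<1$,
\[
\sum_{j\leq l<m}\|g_l\|^2\leq C\epsilon^2\Big(\sum_{l\geq1}l^{\beta-2}+R^2k^{\beta/2-1}\Big)\leq C\epsilon^2R^\beta.
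\]
Hence $\int q_m\tilde f_m\,\mk-\int q_j\tilde f_j\,\mk=o(1)\epsilon R^\beta$. By \eqref{eq:D2}, replacing $\mk$ by $\mu$ in these two integrals costs $O(\eta\epsilon R^\beta)$. We have thus shown that $h:=f_m-P_{m,j}f_j$ satisfies $\|P_{m',m}h\|\leq o(1)\epsilon R^\beta$. Since $[h]\leq C\epsilon$, \eqref{eq:P} gives
\[
\|h\|\leq(o(1)+C\theta^\beta)\epsilon R^\beta
\]
with $C$ independent of $\theta$. As $\theta$ is arbitrary, \eqref{eq:onescale} follows.

\medskip
\emph{Step 3: Conclusion.}

Let $A$ be a large integer and $m\leq M$. Let $r\leq Ck^{1/2}$ be a positive integer; larger $r$ exceed the diameter of $X$. Apply Step 2 with $j:=\max\{m-A^2r^2,0\}$. Using \eqref{eq:P} if $j>0$ and $f_0=0$ if $j=0$, we get
\[
\osc_rf_m\leq\big(o(1)A^\beta+CA^{\beta-1}\big)\epsilon r^\beta,
\]
where $C$ does not depend on $A$. Thus $[f_m]_*=o(\epsilon)$ for $m\leq M$. By \eqref{eq:smooth} also $[f_m]=o(\epsilon)$ and $\|g_M\|=o(\epsilon)$. Step 2 and \eqref{eq:P} then give $\|f_m-f_j\|\leq o(\epsilon)(m-j)^{\beta/2}$ for $j\leq m\leq M$ and $m-j\leq k$. Since $f_{M+1}=f_M+g_M$, the bounds \eqref{eq:H} hold for $M+1$, provided that $k$ exceeds a threshold independent of $M$. This completes the induction. The bound $\|g_m\|\leq\epsilon k^{-1/4}$ for $m\geq k^{1/2}$ follows from \eqref{eq:g}.\qed

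\subsection{Proof of Theorem \ref{thm:dynamic} and Corollary \ref{cor:constr}}
By Lemma \ref{lem:dense}, Proposition \ref{prop:main} applies with high probability, with $\eta=C\eta_k$. We have
\[
\omega^{(k)}_m-\omega_{m/k}=k^{-1}dd^cf_m+O(k^{-1})
\]
in $C^\infty$, and the first term has $C^r$-norm at most $Ck^{r/2}\eta_k$. Moreover $\osc_Xf_m\leq Ck^{\beta/2}\eta_k$, and we may take $\beta\leq2\delta$. This proves the theorem. The corollary follows since $\|\omega_t-\omega_\infty\|_{C^r}\leq Ce^{-ct}$ and each step takes $O(Nd^2)$ operations.\qed

\begin{rem}
The randomness of the cloud entered only through Lemma \ref{lem:dense}. The proof of that lemma also applies when the points are drawn from another smooth volume form and reweighted, as is done in practice. Theorem \ref{thm:dynamic} therefore holds for such clouds as well.
\end{rem}

\section{Convergence of the fixed points: proof of Theorem \ref{thm:static}}\label{sec:static}

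The upper bound in \eqref{eq:twosided} follows from Theorem \ref{thm:dynamic} by letting $m\to\infty$. The lower bounds come from places where the cloud is unusually crowded.

Fix a smooth function $\vartheta:\C^n\to[0,1]$, equal to one for $|\zeta|\leq1$ and to zero for $|\zeta|\geq2$. For $R\geq1$ put
\[
\phi_{x,R}:=\vartheta(\zeta/R)e^{-|\zeta|^2},
\]
in coordinates at $x$ adapted to $\omega_\infty$. As $k\to\infty$, the numbers $d\int\phi_{x,R}\,\mu$ converge, uniformly in $x$, to a limit $I_R\geq c$. Moreover $I_R\to1$ as $R\to\infty$. The following lemma is proved in the Appendix. It does not require $\eta_k$ to be small.

\begin{lem}\label{lem:crowd}
There is $c_1>0$ such that, for each fixed $R\geq1$, with high probability some $x\in X$ satisfies
\[
\int\phi_{x,R}\,\mk\geq(1+c_1\eta_k)\int\phi_{x,R}\,\mu.
\]
\end{lem}

\emph{Step 1: The lower bound in \eqref{eq:twosided}.}

Assume that $\eta_k\to0$ and start the iteration at $u_0=u_\infty$. Then the flow is stationary and $P_{m+1,m}=e^{\Delta/k}$, where $\Delta:=\Delta_{u_\infty}$. Let $m\geq k^{1/2}$. By Proposition \ref{prop:main}, \eqref{eq:rec2} and \eqref{eq:lin1}, with high probability
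\[
e^{\Delta/k}f_m-f_m=-\log(\rho_{m,\mk}/\rho_{m,\mu})+o(\eta_k).
\]
By \eqref{eq:var0}, \eqref{eq:K}, the Cauchy estimates and \eqref{eq:D2}, the right side at $x$ equals
\[
\int b_\mu(x,\cdot)\,(\mk-\mu)+o(\eta_k).
\]
The convergence in (B3) holds with all derivatives, by the Cauchy estimates. So (B2), (B3) and \eqref{eq:D2} show that the last expression is
\[
d\int\phi_{x,R}\,(\mk-\mu)+O(e^{-cR}\eta_k)+o(\eta_k).
\]
Fix $R$ large and apply Lemma \ref{lem:crowd}. The function $h:=k^{-1}\Delta f_m$ then satisfies
\[
\|h\|\geq\|e^{\Delta/k}f_m-f_m\|\geq c\eta_k .
\]

Next convolve $h$, in adapted coordinates, with a smooth compactly supported kernel of fixed width $R'$ and integral one, whose moments of orders $1,\dots,r$ vanish. Integration by parts and Taylor's formula give
\[
\|h\|\leq C(R')^{\beta-2}[f_m]+C(R')^rk^{-r/2}\|h\|_{C^r}.
\]
Since $[f_m]\leq C\eta_k$, a large $R'$ yields $\|h\|_{C^r}\geq ck^{r/2}\eta_k$. Up to a term $O(k^{-1})$ in $C^r$, the function $h$ is the trace of $\omega_m^{(k)}-\omega_\infty$ with respect to $\omega_\infty$. Letting $m\to\infty$ proves the lower bound.

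\medskip
\emph{Step 2: If $\|\omega^{(k)}-\omega_\infty\|_{C^0}\to0$ in probability, then $\eta_k\to0$.}

Suppose that $\eta_k\geq\bar\eta>0$ along a subsequence, and choose $R$ with $(1+c_1\bar\eta)I_R>1$. By Lemma \ref{lem:crowd} there are clouds and points $y_k\in X$ such that $\omega^{(k)}\to\omega_\infty$ uniformly and
\begin{equation}\label{eq:contra}
\liminf\ d\int\phi_{y_k,R}\,\mk>1.
\end{equation}
Let $K$ be the Bergman kernel of the pair $(u^{(k)},\mk)$. The fixed point equation says that $|K(y,y)|=d$ for all $y$. The reproducing property then reads
\begin{equation}\label{eq:bal}
d\int\frac{|K(y_k,y)|^2}{|K(y_k,y_k)|\,|K(y,y)|}\,\mk(y)=1.
\end{equation}

We identify the limit of the integrand by Calabi's polarization argument \cite{Ca}. In adapted coordinates at $y_k$, the forms $k\omega^{(k)}$ converge to $dd^c|\zeta|^2$ uniformly on $\{|\zeta|<4R\}$. By the local $dd^c$-lemma, with interior sup-norm bounds, there are holomorphic frames of $kL$ in which $K(\zeta,\zeta)\to e^{|\zeta|^2}$ uniformly on $\{|\zeta|<3R\}$. The functions $K(\zeta,\zeta')$ are holomorphic in $(\zeta,\bar\zeta')$, and they are bounded by the Cauchy-Schwarz inequality. Any limit is determined by its values on the diagonal, so it equals $e^{\zeta\cdot\bar\zeta'}$. Hence the integrand in \eqref{eq:bal} converges to $e^{-|\zeta|^2}$ uniformly on $\{|\zeta|\leq2R\}$. This contradicts \eqref{eq:contra}.

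\medskip
By Steps 2 and 1, convergence in $C^r$ forces $k^{r/2}\eta_k\to0$. The converse follows from the upper bound. Since $k^r\eta_k^2\asymp k^{n+r}(\log k)/N$, the theorem is proved.\qed

\section{Convergence at the Nyquist rate}\label{sec:nyquist}

In this section $n\geq1$ and distances are not rescaled. We use the $L^1$-compactness of normalized quasi-plurisubharmonic (quasi-psh) functions, Hartogs' lemma and the uniform version of Skoda's integrability theorem; see \cite{GZ}.

Fix $\psi\in\mathcal H$ and put $\nu:=MA(\psi)$ and $G:=\nu/\mu$. Let $v_x\in\C^d$ be the vector, defined up to a phase, of values at $x$ of an orthonormal basis for $d\int|s|_\psi^2\nu$, taken in a frame of unit $\psi$-norm. By (B1), $|v_x|^2=1+O(k^{-1})\leq2$. For any nonzero matrix $A$, the function $k^{-1}\log|Av_x|^2$ is $\omega_\psi$-psh. Set
\[
\gamma:=\frac1{4n+6},\qquad\epsilon:=k^{-\gamma/(4n+4)}.
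\]

\subsection{Sampling and interpolation by random points}

\begin{lem}\label{lem:det}
Let $F(y_1,\dots,y_d):=\log|\det(v_{y_1},\dots,v_{y_d})|^2$. Then $\int F\,\nu^{\otimes d}\geq-Cdk^{1-\gamma}$.
\end{lem}

\begin{proof}
We compare $\nu^{\otimes d}$ with the determinantal probability measure $\Pi:=(d^d/d!)\,e^F\nu^{\otimes d}$, studied in \cite{Be3}. Since relative entropy is nonnegative, $\int F\,\Pi\geq\log(d!/d^d)\geq-d$.

Let $F_t$ be obtained by applying $e^{t\Delta_\psi}$ to $F$ in each variable, where $0<t<1$. In each variable $F/k$ is $\omega_\psi$-psh, so its Laplacian is at least $-n$. Hence $F_t\geq F-nkdt$. As a function of one variable, $F_t$ has the form $k\,e^{t\Delta_\psi}\varphi$ with $\varphi$ an $\omega_\psi$-psh function. By compactness, $\|\varphi-\int\varphi\,\nu\|_{L^1}\leq C$. The gradient bound for the heat kernel thus shows that $F_t$ is Lipschitz in each variable, with constant $Ckt^{-n-1/2}$.

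Partition $X$ into $O(k^{n/2})$ cells $U$ of diameter at most $k^{-1/4}$. Under both $\Pi$ and $\nu^{\otimes d}$, the number $Z_U$ of points in $U$ has mean $(1+O(k^{-1}))\,d\cdot\nu(U)$ and variance at most its mean (see \cite{HKPV} for $\Pi$). By the Cauchy-Schwarz inequality,
\[
\E\sum_U|Z_U-d\cdot\nu(U)|\leq Cdk^{-1/4}.
\]
So a sample from $\Pi$ and a sample from $\nu^{\otimes d}$ can be matched with expected total displacement at most $Cdk^{-1/4}$. The function $F_t$ is symmetric and the heat flow preserves $\nu$. Therefore
\[
\int F\,\nu^{\otimes d}=\int F_t\,\nu^{\otimes d}\geq\int F_t\,\Pi-Cdk^{3/4}t^{-n-1/2}\geq-d-nkdt-Cdk^{3/4}t^{-n-1/2}.
\]
Take $t=k^{-\gamma}$.
\end{proof}

Assume from now on that $\sup G<\alpha$, and fix $\theta\in\,]0,1/4[$ with $(1+\theta)\sup G<\alpha$. Put $\pi_i:=G(x_i)\,d/N$. Given the cloud, let $J_\pm$ be the random subset of $\{1,\dots,N\}$ which contains each $i$ independently with probability $(1\pm\theta)\pi_i$.

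\begin{prop}\label{prop:sampling}
With high probability the following statements hold.
\begin{enumerate}
\item[(a)] $\sup_X|s|^2_\psi\leq e^{k\epsilon}\sum_{i\in J_+}|s(x_i)|_\psi^2$ for all $s\in H^0(X,kL)$.
\item[(b)] For each $i\leq N$ there is a section $s_i$ with $|s_i(x_i)|_\psi=1$ and $\sup_X|s_i|_\psi^2\leq2e^{k\epsilon}$, which vanishes at $x_j$ for all $j\in J_-\setminus\{i\}$.
\end{enumerate}
\end{prop}

\begin{proof}
The number $|J_\pm|$ is binomial with mean $(1\pm\theta)d$. Conditionally on the set $J_\pm$, the selected points are independent with law $\nu$. Let $y_1,y_2,\dots$ be independent with law $\nu$.

(a) For $j\geq d$ put $M_j:=\sum_{i\leq j}v_{y_i}v_{y_i}^*$ and
\[
a_j:=\E\log\det M_{j+1}-\E\log\det M_j=\E\int\log\big(1+\langle M_j^{-1}v_x,v_x\rangle\big)\,\nu(x).
\]
The sequence $a_j$ is non-increasing. We have $\log\det M_d=F$, and $\log\det M_j\leq d\log(2j/d)$ by the inequality of arithmetic and geometric means. So Lemma \ref{lem:det} gives $a_j\leq C_\theta k^{1-\gamma}$ for all $j\geq(1+\theta/2)d$.

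Let $M:=\sum_{i\in J_+}v_{x_i}v_{x_i}^*$ and $\varphi(x):=k^{-1}\log\langle M^{-1}v_x,v_x\rangle$. By Markov's inequality, with high probability
\[
\int\max\{\varphi,0\}\,\nu\leq k^{-\gamma/2}=\epsilon^{2n+2}.
\]
The sub-mean inequality on balls of radius $\epsilon$ now gives $\varphi\leq C\epsilon^2\leq\epsilon$. By the Cauchy-Schwarz inequality this implies (a).

(b) For $0\leq j<d$ put
\[
a_j':=\E\int\log\dist\big(v_x,\operatorname{span}(v_{y_1},\dots,v_{y_j})\big)^2\,\nu(x).
\]
This sequence is non-increasing, is bounded above by $\log2$, and has sum $\E F$. Hence $a_j'\geq-C_\theta k^{1-\gamma}$ for $j\leq(1-\theta/2)d$.

For a set $J$ of indices let $\varphi_J(x):=k^{-1}\log\dist(v_x,\operatorname{span}_{j\in J}v_{x_j})^2$. By Markov's inequality, $\|\varphi_{J_-}\|_{L^1(\nu)}\leq\epsilon^{2n+2}$ with high probability. The functions $\varphi_i:=\varphi_{J_-\setminus\{i\}}$ lie between $\varphi_{J_-}$ and $k^{-1}\log2$. On this event they therefore all satisfy
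\begin{equation}\label{eq:L1}
\|\varphi_i\|_{L^1(\nu)}\leq2\epsilon^{2n+2}.
\end{equation}
Suppose that \eqref{eq:L1} holds for a given $i$, and rescale a coordinate ball of radius $\epsilon$ to unit size. After adding a fixed multiple of $|z|^2$, the function $\epsilon^{-2}\varphi_i$ becomes psh there, with bounded $L^1$-norm. Skoda's theorem and a covering argument give $\mu\{\varphi_i<-\epsilon\}\leq Ce^{-c/\epsilon}$.

The point $x_i$ is independent of $\varphi_i$, and $Ne^{-c/\epsilon}\to0$. Hence, with high probability, $\varphi_i(x_i)\geq-\epsilon$ for all $i$. The component of $v_{x_i}$ orthogonal to the vectors $v_{x_j}$, $j\in J_-\setminus\{i\}$, then defines the section $s_i$, after normalization.
\end{proof}

\subsection{An approximate maximum principle}
The next result takes the place of consistency of the scheme.

\begin{prop}\label{prop:max}
Let $\psi\in\mathcal H$ satisfy $\sup G<\alpha$, and let $\delta>0$. With high probability $\sup_X|S\psi-\psi|\leq\delta$, and for every function $w$ on the cloud there are points $x_+,x_-$ of the cloud such that
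\begin{align*}
(w-\psi)(x_+)&\geq\max_i\,(w-\psi)(x_i)-\delta,&k(Sw-w)(x_+)&\leq\log G(x_+)+\delta,\\
(w-\psi)(x_-)&\leq\min_i\,(w-\psi)(x_i)+\delta,&k(Sw-w)(x_-)&\geq\log G(x_-)-\delta.
\end{align*}
\end{prop}

\begin{proof}
Take $\theta$ small compared with $\delta$. By Markov's inequality we may fix a cloud for which (a) and (b) have conditional probability $1-o(1)$. By (a), $S\psi\leq\psi+o(1)$. Testing \eqref{eq:S} with the section $K_\nu(\cdot,x)$ gives $S\psi\geq\psi-o(1)$.

Given $w$, put $f_i:=(w-\psi)(x_i)$. For a set $I$ of indices define
\[
Q_I(s):=\sum_{i\in I}|s(x_i)|_\psi^2e^{-kf_i},\qquad Q:=Q_{\{1,\dots,N\}}.
\]
The trace of $Q_I$ with respect to $Q$ is $\lambda(I):=\sum_{i\in I}\lambda_i$, where
\begin{equation}\label{eq:lev}
\lambda_i:=\frac dN\,e^{k(Sw-w)(x_i)}\leq1,\qquad\sum_i\lambda_i=d.
\end{equation}
We define $\pi(I)$ in the same way.

\emph{Step 1: For every real $t$,}
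\begin{equation}\label{eq:comp}
\lambda\{f>t+2\epsilon\}\leq(1+2\theta)\,\pi\{f>t\},\qquad\lambda\{f\leq t+2\epsilon\}\geq(1-2\theta)\,\pi\{f\leq t\}.
\end{equation}

Suppose that $V$ is a subspace of $H^0(X,kL)$ on which
\[
\sup_X|s|^2_\psi\leq2Ne^{k\epsilon}\sum_{f_i\leq t}|s(x_i)|_\psi^2.
\]
Then $Q_{\{f>t+2\epsilon\}}\leq2N^2e^{-k\epsilon}Q$ on $V$. Computing the trace in an orthonormal basis adapted to $V$ gives
\begin{equation}\label{eq:trace}
\lambda\{f>t+2\epsilon\}\leq d-\dim V+2dN^2e^{-k\epsilon}.
\end{equation}
The last term is $o(\min_i\pi_i)$. It can be absorbed in what follows, since each inequality in \eqref{eq:comp} is trivial when its right side vanishes.

If (a) holds, we may take for $V$ the space of sections vanishing at the points indexed by $J_+\cap\{f>t\}$. Its codimension is at most $|J_+\cap\{f>t\}|$. Averaging \eqref{eq:trace} over those $J_+$ for which (a) holds proves the first inequality.

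Let $J'$ be the set of $i\in J_-$ for which a section $s_i$ as in (b) exists. The existence of $s_i$ depends only on $J_-\setminus\{i\}$. Hence each $i$ belongs to $J'$ with probability at least $(1-o(1))(1-\theta)\pi_i$. We may take for $V$ the span of the sections $s_i$ with $i\in J'\cap\{f\leq t\}$, which are linearly independent. Averaging \eqref{eq:trace} and using $\sum\lambda_i=d$ proves the second inequality.

\emph{Step 2: Conclusion.}

If there were no point $x_+$, then $\lambda_i>(1+3\theta)\pi_i$ whenever $f_i\geq\max f-\delta$. By \eqref{eq:comp},
\[
\pi\{f>t\}\geq\frac{1+3\theta}{1+2\theta}\,\pi\{f>t+2\epsilon\}\quad\text{for }t\geq\max f-\delta.
\]
Iterating downwards from $t=\max f-\epsilon$ gives $\sum_i\pi_i\geq e^{c/\epsilon}\min_i\pi_i$. This is impossible, because $\sum_i\pi_i\leq CN\min_i\pi_i$ and $N\leq k^p$. The point $x_-$ is obtained in the same way from the second inequality in \eqref{eq:comp}.
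\end{proof}

\subsection{Proof of Theorem \ref{thm:nyquist}}
Below, $o(1)$ denotes terms which tend to zero in probability.

\medskip
\emph{Step 1: The fixed points.}

Normalize $u^{(k)}$ so that the $\omega_\infty$-psh function $\varphi_k:=u^{(k)}-u_\infty$ has maximum zero on the cloud. Then $u^{(k)}=Su^{(k)}\leq Su_\infty$, so $\sup_X\varphi_k\leq o(1)$ by Proposition \ref{prop:max}.

Let $U$ be a closed ball, and choose a smooth $\xi$ with $\Delta_{u_\infty}\xi=-1$ outside $U$. For small $a>0$ the function $\psi:=u_\infty+a\xi$ satisfies $\sup G<\alpha$, and $\log G\leq-a/2$ outside $U$. Apply Proposition \ref{prop:max} to $w=u^{(k)}$, with $\delta=a/4$. Since $Sw=w$, the point $x_+$ lies in $U$. Hence $\sup_U\varphi_k\geq-Ca$ with high probability.

Thus $\sup_U\varphi_k=o(1)$ for every $U$. Any subsequence has a further subsequence along which this convergence holds almost surely, for $X$ and for all balls in a countable base. By Hartogs' lemma, any $L^1$-limit $\varphi$ then satisfies $\varphi\leq0$ and $\sup_U\varphi\geq0$ for all these balls. Upper semicontinuity forces $\varphi=0$. By compactness $\varphi_k\to0$ in $L^1$, in probability, which proves the first point.

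\medskip
\emph{Step 2: Correctors along the flow.}

Assume that $\alpha>\sup MA(u_0)/\mu$. By the maximum principle $\sup_X\dot u_t$ is non-increasing. So Proposition \ref{prop:max} applies to each $\psi=u_t$, with $\log G=\dot u_t$. The map
\[
w\mapsto\frac{k\,Sw+u_t-\dot u_t}{k+1}
\]
is a strict contraction of the space of functions on the cloud. Its fixed point $W_t$ satisfies $k(SW_t-W_t)=\dot u_t+W_t-u_t$. Evaluating this equation at $x_\pm$ shows that $|W_t-u_t|\leq2\delta$ on the cloud, with high probability. Hence, for each fixed $t$ and uniformly on the cloud,
\begin{equation}\label{eq:corr}
W_t=u_t+o(1),\qquad k(SW_t-W_t)=\dot u_t+o(1).
\end{equation}
Since $S$ does not increase distances, comparison with $W_0$ gives
\begin{equation}\label{eq:init}
|u_m^{(k)}-u_0|\leq Cm/k+o(1)\quad\text{on the cloud, for }m\leq Tk.
\end{equation}

\medskip
\emph{Step 3: Doubling the time variable.}

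Fix a small $a>0$. Consider the function
\[
\Phi(m,t,x):=u_m^{(k)}(x)-W_t(x)-\frac{(m/k-t)^2}{2a}-a\frac mk,
\]
where $0\leq m\leq Tk$, the time $t$ ranges over the finite set $a^2\mathbb Z\cap[0,T]$, and $x$ ranges over the cloud. Let $(m,t,x)$ be a maximum point and put $s:=m/k$. Comparing $t$ with the element of the grid nearest to $s$ and using \eqref{eq:corr} gives $|s-t|\leq Ca+o(1)$.

Suppose that $m>0$ and $t>0$. The inequality $\Phi(m-1,t,\cdot)\leq\Phi(m,t,x)$ bounds $u_{m-1}^{(k)}$ on the cloud by $W_t$ plus a constant. Apply $S$, evaluate at $x$ and use \eqref{eq:corr}. The result is
\[
\frac{s-t}{a}+a\leq\dot u_t(x)+o(1).
\]
On the other hand, $\Phi(m,t-a^2,x)\leq\Phi(m,t,x)$ and \eqref{eq:corr} give
\[
\dot u_t(x)\leq\frac{s-t}a+\frac a2+Ca^2+o(1).
\]
For small $a$ these two inequalities are incompatible. So, with high probability, $m=0$ or $t=0$. Then $s,t\leq Ca+o(1)$, and \eqref{eq:init} yields $\max\Phi\leq Ca+o(1)$.

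It follows that $u_m^{(k)}-u_{m/k}\leq C_Ta+o(1)$ on the cloud, for all $m\leq Tk$. The lower bound is proved in the same way, with the sign of $u_m^{(k)}-W_t$ reversed. Since $a$ is arbitrary, the convergence holds uniformly on the cloud.

To extend it to $X$, take $m\geq1$ and let $t$ be the element of the grid nearest to $m/k$. Then
\[
\sup_X|u_m^{(k)}-Su_t|\leq\max_i|u_{m-1}^{(k)}-u_t|(x_i)\leq Ca^2+o(1),
\]
and $\sup_X|Su_t-u_t|=o(1)$ by Proposition \ref{prop:max}.

\medskip
\emph{Step 4: Sharpness.}

By \eqref{eq:lev} we have $u_m^{(k)}\leq u_0+\frac mk\log(N/d)$ on the cloud, and the cloud becomes dense in $X$. If the convergence holds for some $T>0$, then $u_t\leq u_0+t\log\alpha$ for $t\leq T$. Differentiating at $t=0$ gives $MA(u_0)/\mu\leq\alpha$.\qed

\section{Outlook}

Below the threshold in Theorem \ref{thm:nyquist}(2), the bound \eqref{eq:lev} acts as a speed limit. One may expect the iteration to converge there to a free boundary problem for the K\"ahler-Ricci flow, with the constraint $\dot u_t\leq\log\alpha$. We have not proved this. It would also be interesting to know whether the thresholds in Theorem \ref{thm:static} persist for the variants of the iteration in \cite{Do} which approximate K\"ahler-Einstein metrics of nonzero scalar curvature.

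\section{Appendix: two probabilistic lemmas}

\begin{proof}[Proof of Lemma \ref{lem:dense}]
By a partition of unity it is enough to consider dyadic $R$ and functions $h$ compactly supported in one of $O(k^n)$ fixed coordinate cubes $U$ of side comparable to $R$. Expand
\[
h=\sum_{\xi\in\mathbb Z^{2n}}\hat h(\xi)e_{U,\xi},
\]
where $e_{U,\xi}$ are the characters of $U$, extended by zero. Then $|\hat h(\xi)|\leq C(1+|\xi|)^{-2n-1}$. By Bernstein's inequality,
\[
\Big|\int e_{U,\xi}\,(\mk-\mu)\Big|\leq C\Big(\sqrt{\mu(U)\tau/N}+\tau/N\Big)
\]
with probability at least $1-4e^{-\tau}$. Take $\tau=C'\log k\,\log(2+|\xi|)$ with $C'$ large. Then with high probability this holds for all $R$, $U$ and $\xi$ at once. Since $\mu(U)\asymp R^{2n}k^{-n}$ and $\eta_k\leq1$, the right side is at most $C\mu(U)\eta_kR^{-n}\log(2+|\xi|)$. Sum over $\xi$ and use that $R^{-n}\leq R^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:crowd}]
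Let $N':=N/(1+\sqrt{d/N})$. By Chebyshev's inequality, a Poisson variable with mean $N'$ exceeds $N$ with probability at most $2/d$. We may therefore assume that the cloud contains a Poisson process of intensity $N'\mu$. Choose at least $c_Rd$ points $x$ for which the functions $\phi_{x,R}$ have disjoint supports. The sums $Y_x$ of $\phi_{x,R}$ over the Poisson process are independent.

The number $Z$ of Poisson points in $\{|\zeta|<1\}$ has mean $\Lambda\asymp N/d$. We have $\E Y_x\leq C\Lambda$, with $C$ independent of $R$. Stirling's formula shows that $Z\geq(1+a)\Lambda$ with probability at least $e^{-Ca^2\Lambda}$, whenever $a^2\Lambda\geq1$. Take $a=c\eta_k$, with $c$ so small that this probability is at least $d^{-1/2}$. Note that $a^2\Lambda\asymp\log d$ and $a\leq C\sqrt{\log d}$.

Conditionally on $Z=\lceil(1+a)\Lambda\rceil$, the sum $Y_x$ has mean at least $\E Y_x+a\Lambda/e$. Its conditional variance is at most $C(1+a)\Lambda=o(a^2\Lambda^2)$. Larger values of $Z$ make $Y_x$ stochastically larger. Hence $Y_x\geq(1+c'\eta_k)\E Y_x$ with probability at least $d^{-1/2}/2$, where $c'$ does not depend on $R$. By independence, with high probability this happens for some $x$. For that $x$,
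\[
\int\phi_{x,R}\,\mk\geq\frac{Y_x}{N}\geq\frac{1+c'\eta_k}{1+\sqrt{d/N}}\int\phi_{x,R}\,\mu .
\]
Since $\sqrt{d/N}=\eta_k/\sqrt{\log d}\leq1$, the lemma follows with $c_1=c'/4$.
\end{proof}

\end{document}
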